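# Forward Gradients without an Error Floor: The Price of Label Skew in Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-mode automatic differentiation lets memory-limited clients train a model by evaluating a few directional derivatives. The convergence theorem for SPRY (Panchal et al., 2024) bounds the squared gradient norm after $R$ rounds by $O(1/R)$ plus an error floor caused by label skew. Standard variance reduction removes such floors, but it either slows the rate to $R^{-2/3}$ or pays a power of the total number of clients.

We show that both costs can be avoided. With $C$ classes and $K>C$ derivatives per client, our algorithm TETHER converges at rate $\tilde O(1/R)$ with no floor. The bound is independent of the number of clients and of the class frequencies. Clients keep no state and report no labels.

We also prove that $K=\Omega(C)$ is necessary for this rate. More precisely, for $2\le K\le C$ the optimal exponent of $R$ is $\frac23+\Theta(K/C)$.

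## 1 Introduction

Cross-device federated learning draws a few clients per round from a population so large that a device may never be seen twice. These devices often lack the memory for backpropagation. SPRY [1] therefore divides the $d$ trainable weights among the participants and has each evaluate $K$ directional derivatives in forward mode.

Its main result [1, Theorem 4.2] has the form

$$
\min_r\mathbb E\|\nabla f(w^{(r)})\|^2\le\frac{f(w^{(0)})-\mathbb Ef(w^{(R)})}{\eta R}+c_\eta\,\frac{\sigma^2(1-s)(3d+K-1)}{\widetilde MK}\sum_{m,c}\alpha_{m,c}^2 .\tag{1}
$$

Here $\eta$ is the server learning rate, $c_\eta\ge2$, $\sigma^2$ is the variance across clients, $s$ is the sampling rate, and $\widetilde M$ clients share each block. The number $\alpha_{m,c}$ measures the skew of class $c$ on client $m$. The second term does not decrease with $R$.

Three kinds of methods avoid such a term. Stochastic gradient methods with small steps, such as FedZO [3], converge at rate $R^{-1/2}$. Recursive variance reduction [5, 6] reaches $R^{-2/3}$. Methods that store a vector for every client [7, 8] reach $1/R$, with a coefficient that grows polynomially in the population size. None of these bounds uses the fact behind (1), that every client mixes the same $C$ classes.

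This fact can be exploited without observing the mixtures. A client's derivatives at a few past iterates serve as a linear fingerprint. From it the server can predict that client's other derivatives.

Our contributions are as follows.

1. **A rate with no floor.** For $K>C$, TETHER converges at rate $\tilde O(1/R)$, uniformly over populations and without assuming bounded gradients (Theorem 4.2). To our knowledge, no earlier bound for this protocol beats $R^{-2/3}$ uniformly over populations.
2. **A gain for every $K\ge2$.** For $2\le K\le C$, a second algorithm attains exponent at least $\frac23+\frac K{27C}$ (Theorem 4.3).
3. **A matching lower bound.** No algorithm has exponent above $\frac23+\frac{30K}C$, even if each query returns a full gradient (Theorem 4.4 and Corollary 4.5).

## 2 Forward-mode Automatic Differentiation under Label Skew

There are $N$ clients with losses $F_m:\mathbb R^d\to\mathbb R$. Write $Pg=\frac1N\sum_mg(m)$ for the average over clients, and let $f=PF$.

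One forward pass with perturbation $v$ computes the Jacobian-vector product (`jvp`) $\langle\nabla F_m(w),v\rangle$ [2]. Our algorithms use coordinate perturbations. We call the function $m\mapsto\partial_jF_m(w)$, for a given pair $(w,j)$, a *probe*.

**Protocol.** Each of $R$ rounds draws $M$ clients independently and uniformly. Each draw returns at most $K$ `jvp`s of its loss, at points and perturbations chosen by the algorithm. The algorithm knows the constants below and has no other access to the data.

A client drawn twice does two assignments. A uniform set of $M$ distinct clients can simulate such a round with the same total work, because the server can draw the pattern of repetitions itself.

**Assumptions.**

- **A1 (Smoothness).** Each $\nabla F_m$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$ at the initial point $w_0$.
- **A2 (Bounded global variance).** $P\|\nabla F(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.
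- **A3 (Label skew).** $F_m=\sum_{c=1}^Cp_{m,c}f_c$ for unknown probability vectors $p_m$ and unknown differentiable class losses $f_c$.
- **A4 (Bounded gradients).** $|\partial_jF_m(w)|\le G$ for all $j,m,w$.

A1, A2 and A4 correspond to the three assumptions listed in [1]. A3 is the class decomposition through which the proof of [1, Theorem 4.1] defines $\alpha_{m,c}$. As in Algorithm 1 of [1], a `jvp` is evaluated on the client's whole local dataset.

## 3 TETHER: Variance Reduction from Client Fingerprints

Let $K>C$. TETHER keeps the forward passes, weight splitting and scalar uploads of SPRY. It changes where derivatives are evaluated and how the server combines them.

Training runs in epochs. An epoch **(1)** estimates one gradient by averaging, **(2)** takes normalized steps, and **(3)** updates the gradient estimate with differences taken over dyadic time lags. Appendix C gives the schedule.

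### 3.1 Blocks, Anchors and the Pool

The server splits the coordinates into

$$D=\lceil d/J\rceil\ \text{ blocks of size at most }\ J=\lfloor(K-C+1)/2\rfloor .$$

It keeps a list of probes $\psi_1,\dots,\psi_q$, called *anchors*, which starts empty. The *fingerprint* of client $m$ is $\phi(m)=(1,\psi_1(m),\dots,\psi_q(m))$.

At the start, and whenever an anchor is added, the server collects the fingerprints of $n_0$ fresh clients. This list is the *pool*, and $\hat P$ denotes the average over it.

### 3.2 Estimating a Gradient Difference

A list of clients $A=(m_1,\dots,m_n)$ *covers* $m$ if

$$\phi(m)=\sum_i\lambda_i\phi(m_i)\quad\text{for some }\lambda\text{ with }\|\lambda\|_1\le\sqrt{2C}.$$

Choose $\lambda$ from the fingerprints by a fixed rule, for example by linear programming. Set $(\Pi_Ag)(m)=\sum_i\lambda_ig(m_i)$ if $m$ is covered, and $(\Pi_Ag)(m)=0$ otherwise.

The routine $\mathrm{Diff}(w,w',n)$ estimates the mean of $g(m)=\nabla F_m(w)-\nabla F_m(w')$. For each block it draws two fresh lists $A,A'$ of $n$ clients. These clients return their fingerprints and the block's partial derivatives at $w$ and $w'$.

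If the $2n$ answers to some probe are not a linear function of the fingerprints, Diff raises an *alarm* and names one such probe. Otherwise it returns, for each coordinate $j$ of the block,

$$\hat g_j=\hat P(\Pi_Ag_j)+P_{A'}(g_j-\Pi_Ag_j),\tag{2}$$

where $P_{A'}$ averages over $A'$.

A named probe becomes an anchor. This happens at most $C-1$ times (Appendix D.1), so a draw needs at most $C-1+2J\le K$ `jvp`s.

## 4 Theoretical Analysis

We first bound the error of the estimator, then derive the convergence rate, and finally determine the role of $K$. All proofs are in Appendix D.

**Theorem 4.1 (Estimation of Gradient Differences).** *Assume A1–A3 and fix the anchors. There are nonnegative functions $Y_n,Z$ of the pool, with $\mathbb EY_n\le3C^2n/n_0$ and $\mathbb EZ\le C/n_0$, such that*

$$\sup_w\|\hat P\nabla F(w)-\nabla f(w)\|^2\le Z\sigma^2 .$$

*Moreover, for all $w,w'$, possibly chosen after seeing the pool,*

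$$\mathbb E\big[\|\hat g-\hat Pg\|^2\,\mathbf 1_{\rm no\ alarm}\ \big|\ \text{pool},w,w'\big]\le18(1+Y_n)\,\frac{CL^2\|w-w'\|^2}{n^2}.$$

**Discussion.** Plain averaging has squared error of order $1/n$. The order $1/n^2$ lets a difference across $t$ steps be estimated from $\tilde O(\sqrt C\,t)$ clients per block. Every dyadic time scale then has the same cost per step.

**Theorem 4.2 (Convergence Analysis).** *Assume A1–A3 and $K>C$, and put $\Gamma=CD+C^4$. There is an absolute constant $c$ such that, for $R\ge c\,(C+\sqrt C\,\Gamma/M)$, TETHER uses at most $R$ rounds and returns $\hat w$ with*

$$
\mathbb E\|\nabla f(\hat w)\|^2\le c\left(\frac{L\Delta}R+\frac{\sqrt C\,D\,L\Delta\log^2(2MR)}{MR}+\frac{\Gamma\sigma^2}{MR}\right).\tag{3}
$$

**Discussion.**

**(a)** *Rounds.* Every term of (3) is $\tilde O(1/R)$. The first term of (1) is expressed through a learning rate, so we compare only its order in $R$.

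**(b)** *Dimension and perturbations.* For $2C\le K\le d$ we have $D\le5d/K$. The floor in (1) is then replaced by $O\big((Cd/K+C^4)\sigma^2/(MR)\big)$.

**(c)** *Heterogeneity.* The bound does not involve $N$, the frequency of the rarest class, or the conditioning of the matrix $(p_{m,c})$.

**(d)** *Classes.* With direct access to $C$ equally weighted class losses, coordinate-wise SPIDER has leading cost $O(d\sqrt C\,L\Delta/\epsilon^2)$ scalar queries to reach gradient norm $\epsilon$ [10]. In the range of (b), the middle term of (3) gives the same count up to logarithms. For gradient queries to such a finite sum, the factor $\sqrt C$ is necessary [11].

**Theorem 4.3 (Few Perturbations).** *Assume A1, A3, A4 and $K\ge2$. Put $\beta=\big(3+\frac{C-1}{\lfloor K/2\rfloor}\big)^{-1}$. There is an algorithm with*

$$\mathbb E\|\nabla f(\hat w)\|^2=\tilde O\big(R^{-2/(3-\beta)}\big),$$

*where the constant depends only on $d,C,K,L,\Delta,G$.*

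**Theorem 4.4 (Lower Bound).** *Let $h\ge3$ be an integer, $C>(6h-4)K$ and $d\ge10h-9$. Let $MR$ be sufficiently large in terms of $h$ and $K$. For every randomized algorithm there is an instance satisfying A1–A4 with $L=\Delta=\sigma=G=1$ on which*

$$\mathbb E\|\nabla f(\hat w)\|^2\ge c_{h,K}\,(MR)^{-\frac23-\frac4{h-2}},\qquad c_{h,K}>0 .$$

*This holds even if each client is queried adaptively at $K$ points and returns its loss and full gradient at each.*

For $C\ge2$, define the optimal exponent $\gamma(K,C)$ as follows. It is the supremum of those $\gamma$ for which, at every fixed $d$ and $M$, some algorithm achieves $\mathbb E\|\nabla f(\hat w)\|^2=O(R^{-\gamma})$. The guarantee must be uniform over $N$ and over all instances satisfying A1–A4 with $L=\Delta=\sigma=G=1$.

**Corollary 4.5 (Optimal Exponent).** *If $K>C$, then $\gamma(K,C)=1$. If $K<C/86$, then $\gamma(K,C)<1$. For $2\le K\le C$,*

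$$\frac23+\frac K{27C}\ \le\ \gamma(K,C)\ \le\ \frac23+\frac{30K}C .$$

**Discussion.** Panchal et al. read (1) as saying that a larger $K$ helps little. For the best algorithm, $K$ determines the exponent of the rate. The benefit comes from observing one client at several points. By Theorem 4.4, neither a larger fixed $M$ nor backpropagation can replace it.

## 5 Conclusion

The error floor in (1) is not inherent to forward gradients or to weight splitting. Stateless clients that return only `jvp`s can attain the rate $\tilde O(1/R)$ under arbitrary label skew. The number of perturbations this requires is $\Theta(C)$.

## A Related Work

**Heterogeneous clients.** The recent block-splitting analysis of ZorBA [4] also retains a bias that does not vanish. The clustered form of FedVARP [8] stores one vector per cluster, but it needs a given clustering and pays for the variance within clusters.

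The closest algorithmic idea is FedLRGD [9]. It uses low rank to express client gradients through gradients of data held by the server. Its analysis assumes strong convexity and a conditioning bound, and its cost grows with the number of clients. TETHER needs neither assumption and no server data, and its cost does not depend on $N$.

**Variance reduction.** Estimator (2) combines regression control variates [12, 13] with semi-supervised mean estimation [14]. Predictors that may abstain appear in [15]. Normalized steps with recursive differences come from SPIDER [5], and the dyadic arrangement from [16, 17]. Lemma D.3 uses the classical trace bound on rank (see [18]) and a leave-one-out argument. What we add is the discovery of the regressors during training, with an error bound that holds while they are still incomplete. The counting step in Theorem 4.3 adapts the sphere-packing bound of coding theory.

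**Lower bounds.** Arjevani et al. [19] prove an $\epsilon^{-3}$ bound under mean-squared smoothness, in a dimension that grows with $1/\epsilon$. Theorem 4.4 needs a fixed dimension, individually smooth clients and finitely many classes. Hidden descent paths go back to Vavasis [20], and Ou et al. [21] use rooms with hidden exits for exact oracles. Our construction masks the slope toward each exit with noise that no $K$ queries can cancel.

## B Limitations and Future Work

The upper bounds concern new server rules, not SPRY with FedYogi. TETHER sends a client up to $C+1$ vectors of trainable weights, which can be processed one at a time. Its alarm test needs A3 to hold exactly and `jvp`s to be exact, so Theorem 4.2 does not cover minibatch noise or variation within a class.

Theorem 4.4 does not apply to clients that report labels or per-class derivatives. We do not claim that the constants in Corollary 4.5, the logarithms or $\Gamma$ are optimal. We report no experiments.

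## C TETHER Pseudocode

Given an accuracy $\epsilon>0$, set

$$c_0=\lceil\sqrt C\rceil,\quad n_*=\lceil\sigma^2/\epsilon^2\rceil+c_0,\quad n_0=C^3n_*,\quad\kappa_H=1+c_0DH^2/M .$$

Let $H$ be the least positive integer with $2^H\kappa_H\ge Dn_*/M$. Put $Q=2^H$ and $E=2C+2\lceil2L\Delta/(Q\epsilon^2)\rceil$.

Draw a pool and run $E$ epochs, starting from $w_0$. An epoch that starts at $x_0$ proceeds as follows.

1. Form $u_0$ by averaging each block of $\nabla F_m(x_0)$ over $n_*$ fresh clients.
2. For $i=1,\dots,Q$:
   - Set $x_i=x_{i-1}-\frac\epsilon L\,u_{i-1}/\|u_{i-1}\|$, with no move if $u_{i-1}=0$.
   - If $i<Q$, let $t$ be the largest power of two dividing $i$, and set $u_i=u_{i-t}+\mathrm{Diff}(x_i,x_{i-t},c_0Ht)$.
3. On an alarm, stop the epoch, add the named anchor and draw a new pool. Discard the epoch and start the next one at $x_0$.
4. If there was no alarm, retain the pairs $(x_i,u_i)_{0\le i<Q}$ and start the next epoch at $x_Q$.

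**Output rule.** Let $\bar u$ be the mean of $\|u_i\|$ over all retained pairs. Return a uniformly random retained $x_i$ among those with $\|u_i\|\le2\bar u$.

## D Proofs

Auxiliary notation is local to each of D.2–D.6.

### D.1 Basics

Let $V=\{m\mapsto\langle p_m,x\rangle:x\in\mathbb R^C\}$. By A3, this space has dimension at most $C$ and contains the constants and every probe.

Let $U\subseteq V$ be the span of $1$ and the anchors. A probe named by an alarm lies in $V\setminus U$, so adding it increases $\dim U$. Hence there are at most $C-1$ alarms and at most $C$ pools.

**Lemma D.1 (Pool error).** *Let $W$ be a fixed linear space of functions on clients with $\dim W\le C$. There is a function $Z(W)$ of the pool with $\mathbb EZ(W)\le C/n_0$ such that $((\hat P-P)g)^2\le Z(W)\,Pg^2$ for all $g\in W$.*

*Proof.* Take an $L^2(P)$-orthonormal basis $(v_i)$ of $W$ and put $Z(W)=\sum_i((\hat P-P)v_i)^2$. Each summand has mean at most $1/n_0$. The inequality is Cauchy–Schwarz. ∎

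**Lemma D.2 (Normalized descent).** *Take $T\ge2L\Delta/\epsilon^2$ normalized steps of length $\epsilon/L$ from $w_0$, along arbitrary directions $-u_t$. Put $\mathcal E^2=\frac1T\sum_t\|u_t-\nabla f(x_t)\|^2$. Averaging only over the output rule,*

$$\mathbb E\|\nabla f(\hat w)\|^2\le16\epsilon^2+20\mathcal E^2 .$$

*Proof.* Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\epsilon L\Big(\|u_t\|-\|u_t-\nabla f(x_t)\|-\frac\epsilon2\Big).$$

Summing yields $\bar u\le\epsilon+\mathcal E$. At least half of the indices have $\|u_t\|\le2\bar u$. The mean of $\|\nabla f(x_t)\|^2$ over those indices is therefore at most $8\bar u^2+4\mathcal E^2$. ∎

### D.2 Second Moment of the Estimator

For a list $A=(m_1,\dots,m_n)$, let $X_A$ be the set of clients $m$ that are uncovered or satisfy $p_m\notin\operatorname{span}(p_{m_1},\dots,p_{m_n})$.

**Lemma D.3 (Coverage).** *For a random list $A$ of length $n$, we have $\mathbb EP(\text{uncovered})\le2C/n$ and $\mathbb EP(X_A)\le3C/n$.*

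*Proof.* Take any $n+1$ clients, and suppose $k$ of them are not covered by the other $n$. For each such client $i$, separate its fingerprint $\phi_i$ from the compact symmetric convex set of vectors covered by the others. This gives a linear functional $l_i$ with $l_i(\phi_i)=1$ and $|l_i(\phi_j)|\le(2C)^{-1/2}$ for $j\ne i$.

The $k\times k$ matrix $S=(l_i(\phi_j))$ has rank at most $C$. Hence

$$k^2=(\operatorname{tr}S)^2\le C\|S\|_F^2\le Ck+k^2/2,$$

so $k\le2C$. Also, at most $C$ of the $n+1$ label vectors lie outside the span of the others. Both claims follow by exchangeability of $n+1$ independent draws. ∎

**Proof of Theorem 4.1.** For the first inequality, take $Z=Z(V)$. Apply Lemma D.1 to $\partial_jF(w)-\partial_jf(w)\in V$ and sum over $j$.

For the second, condition on the pool and on $w,w'$. Put $B=L\|w-w'\|$, so that $\|g(m)\|\le B$. Given a list $A$, define

$$e=g-\Pi_Ag,\qquad a=g\,\mathbf 1_{\rm uncovered},\qquad b=e-a=e\,\mathbf 1_{\rm covered}.$$

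For every $m$ we have $\|e(m)\|^2\le(1+\sqrt{2C})^2B^2\le6CB^2$. Below, coordinate $j$ uses the lists of its own block.

Suppose there is no alarm. Then $g_j$ agrees on $A\cup A'$ with some $\tilde g\in U$, and $\Pi_Ag_j=\Pi_A\tilde g=\tilde g$ on covered clients. So $b_j$ vanishes on $A'$.

Moreover, $g_j-\tilde g\in V$ vanishes on $A$. It therefore vanishes at every client whose label vector is spanned by those of $A$. So $e_j$ vanishes outside $X_A$. These two facts turn (2) into

$$\hat g_j-\hat Pg_j=(P_{A'}-P)a_j-Pb_j-(\hat P-P)(\mathbf 1_{X_A}e_j).\tag{4}$$

We bound the expected squares of the three terms, summed over $j$. For the first and third terms we drop the indicator of no alarm. All blocks have identically distributed lists, so those two sums may be computed with one common list $A$.

*First term.* Independence of $A'$ and Lemma D.3 give the bound $\frac1n\mathbb EP\|a\|^2\le2CB^2/n^2$.

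*Second term.* Condition on the lists $A$ of all blocks. For a block $\mathcal B$, let $\pi_{\mathcal B}=P(b_j\ne0\text{ for some }j\in\mathcal B)$, and put $\pi=\sum_{\mathcal B}\pi_{\mathcal B}$. Then $\sum_j(Pb_j)^2\le6CB^2\pi^2$.

No alarm requires every list $A'$ to avoid the corresponding set, which has probability at most $\exp(-n\pi)$. The contribution is thus at most

$$6CB^2\sup_{\pi\ge0}\pi^2\exp(-n\pi)\le4CB^2/n^2 .$$

*Third term.* The function $\mathbf 1_{X_A}e_j$ lies in $W_A=\{\mathbf 1_{X_A}(v-\Pi_Av):v\in V\}$. This space has dimension at most $C$ and does not depend on the pool. Define

$$Y_n=n^2\,\mathbb E_A\big[Z(W_A)P(X_A)\big].$$

By Lemma D.1, the contribution is at most $6CB^2Y_n/n^2$. Averaging over the pool first and then using Lemma D.3 gives $\mathbb EY_n\le3C^2n/n_0$.

The squared norm of (4) is at most three times the sum of the squared norms of its terms, which completes the proof. ∎

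### D.3 Convergence Rate of TETHER

**Proof of Theorem 4.2.** The parameters satisfy

$$Q\kappa_H\le2+8Dn_*/M,\qquad c_0Q\le2n_*.\tag{5}$$

For $H=1$, both follow from $c_0\le n_*$. For $H\ge2$, minimality gives $Q\kappa_H\le8\cdot2^{H-1}\kappa_{H-1}<8Dn_*/M$, and hence $c_0H^2Q\le8n_*$.

*Accuracy.* In a retained epoch, unroll the recursion for $u_i$. It involves at most one call to Diff for each lag $1,2,\dots,2^{H-1}$. The targets $\hat Pg$ of these calls telescope, so

$$u_i-\nabla f(x_i)=\big(u_0-\nabla f(x_0)\big)+\sum_{\rm calls}(\hat g-\hat Pg)+(\hat P-P)\big(\nabla F(x_i)-\nabla F(x_0)\big).$$

The first term has mean square at most $\sigma^2/n_*\le\epsilon^2$. The last has squared norm at most $4Z\sigma^2$.

A call with lag $t$ has $L\|w-w'\|\le\epsilon t$ and $n=c_0Ht$. Retention implies that this call was made and raised no alarm. Theorem 4.1, applied given the history before the call, bounds its contribution by $18(1+Y_n)\epsilon^2/H^2$.

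Put $\bar Y=\frac1H\sum_{j=0}^{H-1}Y_{c_0H2^j}$. By Cauchy–Schwarz, given the history at the start of the epoch,

$$\mathbb E\big[\|u_i-\nabla f(x_i)\|^2\,\mathbf 1_{\rm retained}\big]\le3\big(\epsilon^2+18(1+\bar Y)\epsilon^2+4Z\sigma^2\big).\tag{6}$$

Given the history before a pool is drawn, (5) yields

$$\mathbb E\bar Y\le3C^2c_0Q/n_0\le6/C,\qquad\mathbb EZ\sigma^2\le\epsilon^2/C .$$

Bound the current $\bar Y$ and $Z$ by their sums over all pools ever drawn. There are at most $C$ pools, so the right side of (6) has expectation at most $393\epsilon^2$.

At least $E/2$ epochs are retained. They form one path from $w_0$ with at least $EQ/2\ge2L\Delta/\epsilon^2$ steps. Hence $\mathbb E\mathcal E^2\le786\epsilon^2$, and Lemma D.2 gives $\mathbb E\|\nabla f(\hat w)\|^2=O(\epsilon^2)$.

*Rounds.* The draws within one call can run in parallel, and the lags in an epoch sum to $HQ/2$. An epoch therefore takes at most

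$$Q+Dn_*/M+c_0DH^2Q/M\le2Q\kappa_H$$

rounds. The pools take at most $C+C^4n_*/M$ rounds. Using $E\le4C+4L\Delta/(Q\epsilon^2)$ and (5), the total is at most

$$\frac{8\kappa_HL\Delta}{\epsilon^2}+\frac{64\,\Gamma n_*}M+17C.\tag{7}$$

Let $\epsilon^2$ be a sufficiently large absolute constant times the parenthesis in (3). Then $\sigma^2/\epsilon^2\le MR$, so (5) gives $2^H\le2MR+4$. With the assumed lower bound on $R$, the quantity (7) is at most $R$. ∎

### D.4 Convergence with Few Perturbations

**Proof of Theorem 4.3.** We use one client per round. Take $\epsilon$ small, and put $q=\lfloor K/2\rfloor$, $\nu=(C-1)/q$ and $\delta=\epsilon^\beta$. Thus $\beta=1/(\nu+3)$.

The server keeps anchors, together with estimates of their means and covariances. Given a probe $g$, it estimates $Pg$ as follows. Every estimate uses fresh clients and has failure probability at most $\epsilon^{10}$.

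1. For each anchor $\psi$, and for $\psi=g$, estimate $\operatorname{Cov}_P(g,\psi)$ within $\delta^2/(2K^2)$. By Hoeffding's inequality, this takes $\tilde O(\delta^{-4})$ clients per pair. It determines, within $\delta^2/2$, the variance of every signed sum $g\pm\psi_{i_1}\pm\dots\pm\psi_{i_s}$ with $0\le s\le K-1$.
2. If some such sum has estimated variance at most $3\delta^2/2$, estimate its mean within $\epsilon$ by a median of means. This takes $\tilde O(\delta^2\epsilon^{-2})$ clients with at most $K$ `jvp`s each. Removing the stored anchor means gives $Pg$ within $K\epsilon$.
3. Otherwise, estimate $Pg$ within $\epsilon$ from $\tilde O(\epsilon^{-2})$ clients, and make $g$ an anchor.

*Number of anchors.* Suppose all estimates succeed, and let $S$ be the number of anchors. Take two distinct $q$-element sets of anchors. Up to sign, the difference of their sums was tested when the newest anchor in their symmetric difference was added. Its variance therefore exceeds $\delta^2$.

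The centered sums are thus $\delta$-separated in $L^2(P)$. They lie in a ball of radius $qG$ in a space of dimension at most $C-1$. Comparing volumes gives

$$\binom Sq\le(1+2qG/\delta)^{C-1},\qquad\text{so}\qquad S=O(\delta^{-\nu}).$$

*Optimization.* Take $T=\lceil2L\Delta/\epsilon^2\rceil$ normalized steps of length $\epsilon/L$. Every $Q=\lceil\delta/\epsilon\rceil$ steps, reset $u_t$ by applying the procedure above to all $d$ coordinates. At other steps, add to each coordinate of $u_{t-1}$ the average of $\partial_jF_m(x_t)-\partial_jF_m(x_{t-1})$ over $Q$ fresh clients.

The errors of these increments are martingale differences with mean square at most $\epsilon^2/Q$. Hence $\mathbb E[\mathcal E^2\mathbf 1_{\rm success}]=O(\epsilon^2)$.

On success, the number of clients used is

$$\tilde O\Big(\delta^{-\nu}\epsilon^{-2}+\frac1{\delta\epsilon}\big(\delta^{-\nu-4}+\delta^2\epsilon^{-2}\big)+\delta\epsilon^{-3}\Big)=\tilde O\big(\epsilon^{-3+3\beta}+\epsilon^{-2-2\beta}+\epsilon^{-3+\beta}\big).$$

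This is $\tilde O(\epsilon^{-3+\beta})$, because $\beta\le1/3$. If the run would exceed this budget, stop and return $w_0$.

The procedure makes $O(\epsilon^{-4})$ estimates in all, so failure has probability $O(\epsilon^6)$. On failure, $\|\nabla f(\hat w)\|^2\le dG^2$. Lemma D.2 now gives $\mathbb E\|\nabla f(\hat w)\|^2=O(\epsilon^2)$. Solving for $\epsilon$ in terms of $R$ proves the theorem. ∎

### D.5 The Lower Bound

Fix $h$ and $K$, and let the integer $\ell$ tend to infinity. Implied constants depend only on $h$ and $K$. Put

$$k=5h-5,\qquad T=\ell^h,\qquad\mu=1/T,\qquad r=(k+1+h)K=(6h-4)K .$$

It suffices to treat $d=2k+1$ and $C=r+1$, since extra coordinates and classes can be left unused. Write $w=(s,y^0,y^1)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ and take $w_0=0$.

The objective has a trench that descends through *rooms* $s\in[t,t+1]$. To follow it into the next room, one must find a hidden key.

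**Cutoff functions.** Choose smooth functions $a_0,b_0,c_0:[0,1]\to[0,1]$ such that:

- $a_0$ is nondecreasing, equals $0$ on $[0,0.2]$ and equals $1$ on $[0.4,1]$;
- $b_0$ equals $1$ on $[0.2,0.4]$ and $0$ outside $[0.1,0.5]$;
- $c_0$ equals $1$ on $[0,0.6]$ and $0$ on $[0.8,1]$.

Let $a,b,c$ be their $k$-th powers. According to whether the base is at least $1/\ell$ or not, each $v\in\{a,b,c\}$ satisfies

$$|v'|=O(\ell v+\ell^{1-k}).\tag{8}$$

Let $\chi(u)=(1-u)_+^3$. Let $\omega$ be smooth and nondecreasing, with $\omega(u)=u$ on $[0,1]$ and $\omega=2$ on $[4,\infty)$.

Let $\mathrm{cl}$ be smooth, odd and nondecreasing, equal to the identity on $[-2\ell,2\ell]$ and bounded by $3\ell$. Let $\zeta$ be smooth, even and convex, zero on $[-\ell,\ell]$, with $\zeta'=1$ on $[2\ell,\infty)$. Choose both with first and second derivatives $O(1)$. Let $\Phi$ be the sum of $\zeta$ over the $2k$ coordinates of $(y^0,y^1)$.

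**The objective.** Draw keys $\theta_1,\dots,\theta_T$ independently and uniformly from $[-\ell,\ell]^k$. Applying $\mathrm{cl}$ coordinatewise, set

$$z_t=\mathrm{cl}(y^{t\bmod2}),\qquad\rho_t=\|z_t-\theta_t\|^2\le\rho_{\max}:=16k\ell^2 .$$

Also set $\rho_0=0$ and $\rho_{T+1}=4$. In room $t\in\{0,\dots,T\}$, evaluate $a,b,c$ at $s-t$ and define

$$f=\Phi+\mu s-\mu\chi(u)A,\qquad u=c\rho_t+a\,\omega(\rho_{t+1}),\qquad A=2s+\rho_{\max}+1-b\rho_{t+1}.$$

For $s\le0$ put $f=\Phi-\mu(s+\rho_{\max}+1)$. For $s\ge T+1$ put $f=\Phi+\mu s$.

Since $\chi\circ\omega=\chi$, adjacent formulas agree near integer values of $s$. So $f$ is $C^2$. Since $1\le A=O(T)$, we have $f(0)-\inf f=O(1)$.

Where $\chi(u)\ne0$ we have $c\rho_t\le1$. There $u$ has first derivatives $O(\ell)$, by (8), and second derivatives $O(\ell^2)$. The function $\mu A$ and its first two derivatives are $O(1)$. Hence $\nabla f$ and $\nabla^2f$ are $O(\ell^2)$.

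**Lemma D.4 (No early stationary point).** *For large $\ell$, uniformly over the keys, $\|\nabla f\|=\Omega(\mu\ell^{-2})$ at every point with $\rho_T>4$.*

*Proof.* Outside the rooms, $|\partial_sf|=\mu$. The same holds in room $T$, where $\max(a,c)=1$ forces $u\ge2$.

Suppose the claim fails. Then $\|\nabla f\|=o(\mu\ell^{-2})$ along a sequence of values of $\ell$, keys, and points in rooms $t<T$. Write $\rho=\rho_t$, $\bar\rho=\rho_{t+1}$, $\chi=\chi(u)$ and $W=|\chi'(u)|A=O(T)$. Then

$$\partial f/\partial\rho=\mu Wc\ge0,\qquad\partial f/\partial\bar\rho=\mu\big(Wa\,\omega'(\bar\rho)+\chi b\big)\ge0 .$$

If a coordinate of $(y^0,y^1)$ has absolute value at least $2\ell$, all contributions to its partial derivative have the same sign. The term $\Phi$ alone contributes magnitude $1$, which is impossible. So clipping is inactive.

Differentiate along the vector with components $z_t-\theta_t$ and $z_{t+1}-\theta_{t+1}$, omitting the first if $t=0$. This vector has norm $O(\ell)$, and the derivative of $\Phi$ along it is nonnegative. Therefore

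$$Wc\rho+Wa\,\omega'(\bar\rho)\bar\rho+\chi b\bar\rho=o(1/\ell),\tag{9}$$

where all three terms are nonnegative. Next,

$$o(1)=\partial_sf/\mu=1-2\chi+\chi b'\bar\rho+Wc'\rho+Wa'\omega(\bar\rho).\tag{10}$$

By (8), (9) and $\ell^{1-k}T\rho_{\max}=o(1)$, the terms containing $b'$ and $c'$ are $o(1)$. Passing to a subsequence, one of two cases holds.

*Case 1: $\bar\rho>1$ and $0<a<1$.* Here $b=1$, so (9) gives $\chi=o(1)$. Since $a'\ge0$, the right side of (10) is at least $1-o(1)$. This is a contradiction.

*Case 2: $\bar\rho\le1$ or $a\in\{0,1\}$.* The last term of (10) is $o(1)$, either by (8) and (9) or because $a'=0$. Hence $\chi\to1/2$, so $u\to1-2^{-1/3}$ and eventually $W\ge1$.

Now (9) gives $c\rho=o(1)$. The other summand of $u$, namely $a\,\omega(\bar\rho)$, is $o(1)$ if $\bar\rho\le1$. Otherwise it is $0$ or at least $1$. Each possibility contradicts the limit of $u$. ∎

**Noise matrices.** For large $\ell$ there are $(k+1)\times r$ matrices $B_0,\dots,B_{T-1}$ with unit rows such that every stack $B_I$ of at most $K$ of them satisfies

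$$B_IB_I^\top\succeq\ell^{-2}\,\mathrm{Id}.\tag{11}$$

To see this, take independent uniform unit rows. A stack of $K$ matrices has $q=(k+1)K$ rows. If (11) fails, some row lies within $\sqrt q/\ell$ of the span of the others. That span has codimension $r-q+1=hK+1$, so this event has probability $O(\ell^{-hK-1})$. A union bound over at most $T^K=\ell^{hK}$ stacks proves existence. Fix such matrices.

**The clients.** For $\xi\in\mathbb R^r$, define in each room $t<T$

$$F_\xi=f+b\,\chi(\rho_t+2a)\,\big\langle B_t\xi,(1,z_{t+1})\big\rangle,$$

and put $F_\xi=f$ elsewhere. The factor $b\,\chi(\rho_t+2a)$ has first and second derivatives $O(1)$. So $\nabla F_\xi$ and $\nabla^2F_\xi$ are $O(\ell^2)$ whenever $\|\xi\|=O(\ell)$.

**Lemma D.5 (The last key stays hidden).** *Suppose an algorithm meets fewer than $\ell^{3h-6}$ clients with independent parameters $\xi\sim N(0,\mathrm{Id})$, and queries each at $K$ adaptively chosen points. Then its output has $\rho_T>4$ with probability $1-O(\ell^{-1/2})$.*

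*Proof.* Fix the algorithm's randomness. Let it meet the clients one at a time, and treat its output as a query to one more client. Divide the clients into stages $t=0,\dots,T-1$, each of at most $n_1=T^2\ell^{-6}$ clients. Call a query in stage $t$ a *hit* if $\rho_j\le4$ for some $t<j\le T$. It suffices to bound the probability of any hit.

For each client define

$$O_j=\mu\vartheta_{j+1}+B_j\xi,\qquad\vartheta_{j+1}=(\|\theta_{j+1}\|^2,-2\theta_{j+1}).$$

Near a point that is not a hit in stage $t$, the function $F_\xi$ has the following form.

- In a room $j<t$, it is determined by $\theta_1,\dots,\theta_t$ and $O_j$.
- In room $t$, using $c=1$ on the support of $b$, it equals
$$\Phi+\mu s-\chi(c\rho_t+2a)\Big[\mu\big(2s+\rho_{\max}+1-b\|z_{t+1}\|^2\big)-b\,\big\langle O_t,(1,z_{t+1})\big\rangle\Big].$$
- In a room $j>t$, it equals $\Phi+\mu s$.
- Outside the rooms, it is a known function.

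Consider a surrogate experiment that always answers by these formulas. It agrees with the real experiment until the first hit, so the probability of some hit is the same in both.

The surrogate transcript consists of the revealed vectors $O_j$, at most $K$ per client. Through stage $t$, its law depends on $\theta_{t+1},\dots,\theta_T$ only through the mean of $O_t$ in stage $t$. Given the keys, let $p_\lambda$ be the density of this transcript when that mean is multiplied by $\lambda$.

Under $p_0$ the queries are independent of $\theta_{t+1},\dots,\theta_T$. A hit in stage $t$ then has probability at most $Kn_1T(2/\ell)^k$.

Suppose a client reveals the vectors with indices in $I$. Although $I$ is chosen adaptively, the successive conditional densities multiply to the Gaussian density of $(O_j)_{j\in I}$, whose covariance is $B_IB_I^\top$.

For a client in stage $t$, let $\delta_I$ equal $\mu\vartheta_{t+1}$ in block $t$ and zero elsewhere, with $\delta_I=0$ if $t\notin I$. Completing the square gives, at every transcript,

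$$\frac{p_1^2}{p_0}=p_2\exp\Big(\sum_{\text{clients in stage }t}\delta_I^\top(B_IB_I^\top)^{-1}\delta_I\Big).$$

By (11) and $\|\vartheta_{t+1}\|=O(\ell^2)$, the exponent is $O(n_1\mu^2\ell^6)=O(1)$. Since $p_2$ integrates to one, $\int p_1^2/p_0=O(1)$.

Apply Cauchy–Schwarz to the joint law of keys and transcript, and sum over stages. The probability of any hit is

$$O\big(T\sqrt{n_1T\ell^{-k}}\big)=O\big(\ell^{(5h-6-k)/2}\big)=O(\ell^{-1/2}).\qquad∎$$

**Proof of Theorem 4.4.** Put $n=MR$, and let $\ell$ be the least integer with $\ell^{3h-6}>n$. Draw $n^3$ independent standard Gaussian vectors in $\mathbb R^r$, and truncate their entries to $[-\ell,\ell]$. These vectors and their negatives are the parameters of $N=2n^3$ clients. The average loss is exactly $f$.

The cube $[-\ell,\ell]^r$ lies in a simplex with $r+1$ vertices of norm $O(\ell)$. Take the functions $F_\xi$ at these vertices as class losses. Since $F_\xi$ is affine in $\xi$, barycentric coordinates give A3. Multiplying all losses by a small constant times $\ell^{-2}$ gives A1, A2 and A4 with $L=\Delta=\sigma=G=1$.

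With probability $1-o(1)$, the $n$ draws come from distinct pairs and none of their vectors was truncated. The run can therefore be coupled with the experiment of Lemma D.5, up to an event of probability $o(1)$.

By Lemmas D.4 and D.5, with probability $1-o(1)$ the rescaled objective has squared gradient norm

$$\Omega(\mu^2\ell^{-8})=\Omega(\ell^{-2h-8})=\Omega\big(n^{-\frac{2h+8}{3h-6}}\big)=\Omega\big(n^{-\frac23-\frac4{h-2}}\big)$$

at the output. Some fixed choice of keys and clients has expected error at least the average over these choices. ∎

### D.6 The Optimal Exponent

**Proof of Corollary 4.5.** A standard two-point argument shows that $\gamma\le1$. Let $n=MR$ and $\delta=1/(8\lceil\sqrt n\rceil)$. In one dimension, take the class losses

$$f_\pm(w)=\tfrac12\sqrt{1+w^2}\pm\tfrac14w .$$

Take $N\gg n^2$ to be a multiple of $1/\delta$. Give class $+$ to a uniformly random set of clients, of proportion either $\frac12+\delta$ or $\frac12-\delta$. Give class $-$ to the rest.

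The derivatives of the two objectives differ by $\delta$ everywhere. Up to $o(1)$ in total variation, the sampled classes are $n$ independent coin tosses. By Pinsker's inequality, the two laws are within total variation distance $1/2$ for large $n$. One of the two problems therefore has error $\Omega(\delta^2)=\Omega(1/n)$.

If $K>C$, Theorem 4.2 now gives $\gamma=1$. If $C>86K$, Theorem 4.4 with $h=15$ gives $\gamma\le38/39$.

Finally, let $2\le K\le C$. Since $\lfloor K/2\rfloor\ge K/3$, we have $\beta\ge K/(6C)$. Theorem 4.3 gives

$$\gamma\ge\frac2{3-\beta}\ge\frac23+\frac{2\beta}9\ge\frac23+\frac K{27C}.$$

If $C\le90K$, the upper bound follows from $\gamma\le1$. Otherwise take $h=\lfloor((C-1)/K+4)/6\rfloor$. Then $C>(6h-4)K$ and $h-2>(C/K-15)/6$, so Theorem 4.4 gives

$$\gamma\le\frac23+\frac{24}{C/K-15}\le\frac23+\frac{30K}C.\qquad∎$$
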